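# Partial Correlations under a Sparse Covariance Matrix: Minimax Rates by Double Thresholding

Claude

*Autonomous unpublished manuscript*

Cai and Zhou (2012a) determined how well a large sparse covariance matrix can be estimated as a whole. In the discussion of that paper, Sun and Zhang (2012) observed that optimal estimation of a low-dimensional functional is a separate problem, and Xue and Zou (2012) called for a theory of estimators that threshold twice. These two questions turn out to be linked.

We consider a partial correlation, or one entry of $\Sigma^{-1}$, when $\Sigma$ is sparse and its inverse need not be. Suppose that the data are Gaussian, that the eigenvalues of $\Sigma$ are bounded above and below, and that each variable is correlated with at most $s$ others. If $s\ge 8$, $\log p\le n\le p$ and $p\ge s^{4+\delta}$, we prove that the minimax root mean squared error is of order
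$$\frac1{\sqrt n}+\min\Big\{1,\ \frac{s\log p+s^2\log n}{n}\Big\}.$$
The term that is quadratic in $s$ does not involve the dimension, and it has no counterpart in the theory for sparse precision matrices. The rate is attained, without knowledge of $s$, by a double thresholding algorithm. We also treat weak $\ell_q$ balls of polynomially growing radius, geometric decay spaces, and the whole vector of regression coefficients.

## 1. Sparse Covariance Spaces

The data are $n$ independent draws from $N_p(0,\Sigma)$. We always assume that $\log p\le n\le p$ and that $n$ is large, and for convenience that $n$ is divisible by 6. The Euclidean and spectral norms are written $\|\cdot\|$, and the vector and matrix $\ell_1$ norms are written $\|\cdot\|_1$. Constants may depend on the fixed parameters $\rho,q,\delta,\eta,M$ below.

Fix $\rho>1$, and let $\mathcal S_\rho$ be the set of symmetric matrices with spectrum in $[1/\rho,\rho]$. Let $\sigma_{[k]j}$ be the $k$th largest off-diagonal entry of column $j$ in magnitude. We use the well-conditioned versions of the spaces of Cai and Zhou (2012a) and Xue and Zou (2012),
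$$\mathcal G_q(c)=\{\Sigma\in\mathcal S_\rho:\ |\sigma_{[k]j}|^q\le c/k\ \text{ for all }j,k\},\qquad 0\le q<1,$$
$$\mathcal B_\eta(M)=\{\Sigma\in\mathcal S_\rho:\ |\sigma_{[k]j}|\le M\eta^k\ \text{ for all }j,k\},\qquad 0<\eta<1.$$
The radius $c$ may depend on $n$ and $p$. With $0^0=0$, a matrix in $\mathcal G_0(s)$ has at most $s$ nonzero off-diagonal entries per column.

Write $\Omega=\Sigma^{-1}=(\omega_{ij})$, and let $r_{12}=-\omega_{12}/\sqrt{\omega_{11}\omega_{22}}$ be the partial correlation of the first two variables. For a parameter space $\mathcal U$, define
$$R_{\rm col}(\mathcal U)=\inf_{\hat v}\sup_{\mathcal U}E\|\hat v-\Omega e_1\|^2,\qquad R_{\rm ent}(\mathcal U)=\inf_{\hat\theta}\sup_{\mathcal U}\{E(\hat\theta-\theta)^2\}^{1/2}.$$
Here $\theta$ is either $\omega_{12}$ or $r_{12}$; every statement holds for both.

When $\Omega$ itself has $s$-sparse columns, Ren, Sun, Zhang and Zhou (2015) showed that the rate for $\omega_{12}$ is $n^{-1/2}+s\log p/n$, provided that $p\ge s^{2+\delta}$ and $s\log p/n$ is small. The related theory for regression coefficients assumes a sparse coefficient vector or a sparse row of the design's precision matrix; see Zhang and Zhang (2014), Cai and Guo (2017), and Bradic, Fan and Zhu (2022). Neither assumption holds over $\mathcal G_0(s)$.

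For sparse $\Sigma$, Fan, Rigollet and Wang (2015) studied functionals such as the sum of squared entries. Bickel and Levina (2008) and Cai and Zhou (2012b) give the squared spectral norm rate $c^2(\log p/n)^{1-q}$ for $\Sigma$ and $\Omega$. A one-step correction turns this into the upper bound $n^{-1/2}+c^2(\log p/n)^{1-q}$ for one entry. We know of no earlier determination of the minimax rate for an entry, and that bound is not sharp in general.

For $c\ge1$, put
$$s_1=c^{\frac2{2-q}}\Big(\frac n{\log p}\Big)^{\frac q{2-q}},\qquad s_2=c\Big(\frac n{\log n}\Big)^{\frac q2},\qquad \bar s=\min\Big\{s_1,\ s_2,\ \frac n{\log p},\ \sqrt{\frac n{\log n}}\Big\},$$
and
$$\psi_q=\min\Big\{1,\ c^{\frac2{2-q}}\Big(\frac{\log p}n\Big)^{\frac{2-2q}{2-q}}+c^2\Big(\frac{\log n}n\Big)^{1-q}\Big\}.\tag{1.1}$$

**Theorem 1.** *Fix $0<\delta\le1$, and let $c\ge n^\delta$.*

(i) *If $p\ge\bar s^{\,2+\delta}$, then $R_{\rm col}(\mathcal G_q(c))\asymp\psi_q$. The same rate holds for the coefficient vector in the regression of the first variable on the others.*

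(ii) *If $p\ge\bar s^{\,4+\delta}$, then*
$$R_{\rm ent}(\mathcal G_q(c))\asymp n^{-1/2}+\psi_q.\tag{1.2}$$

(iii) *If $p\ge n^{1+\delta}$, then $R_{\rm ent}(\mathcal G_q(c))=O(n^{-1/2})$ if and only if $\psi_q=O(n^{-1/2})$.*

*For $q=0$, parts* (ii) *and* (iii) *hold for every $c\ge8$. The upper bounds hold for all $q$ and all $c\ge1$, without the additional conditions on $p$.*

Since $\bar s\le\sqrt n$, the dimension condition in (i) holds whenever $p\ge n^{1+\delta}$, and the one in (ii) holds whenever $p\ge n^{2+\delta}$. For $\mathcal G_0(s)$ with $s\ge8$ and $p\ge n^{1+\delta}$, part (iii) says that root-$n$ estimation is possible exactly when
$$s\log p=O(\sqrt n)\qquad\text{and}\qquad s^2\log n=O(\sqrt n).$$
The first condition is the one known for sparse precision matrices. The second is new. For polynomially large $p$, it lowers the admissible sparsity from about $n^{1/2}$ to about $n^{1/4}$.

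The reason is that a few large covariances, arranged in a tree, can spread $\Omega e_1$ over more than $s^2$ coordinates. Many undetectable covariances attached to these coordinates then move $\omega_{11}$ in the same direction. On the other hand, $\Omega e_1$ has little mass outside a set of polynomially many coordinates. This is why the factor multiplying $s^2$ is $\log n$ rather than $\log p$.

Under geometric decay the quadratic term is negligible.

**Theorem 2.** *For fixed $M>0$ and $0<\eta<1$,*
$$R_{\rm ent}(\mathcal B_\eta(M))\asymp\frac1{\sqrt n}+\frac{\log p}n\,\log\Big(\frac{en}{\log p}\Big).\tag{1.3}$$

## 2. Double Thresholding

Xue and Zou (2012) combined a threshold on entries with a threshold on whole diagonals. Our variables have no ordering, so we use different groups. A group consists of the covariances between one variable and all variables found so far. The entry threshold pays only for the number of variables found, and the group threshold pays $\log p$ once for the whole group.

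Let $S$ be the uncentered sample covariance matrix of the full sample, or of one half of it. For a large constant $A=A(\rho)$, set
$$\gamma=1-\rho^{-2},\qquad k_*=\lceil\rho^2\log n\rceil,\qquad\tau_k=A\sqrt{\frac{(k+1)\log n}n},\qquad\lambda=A\sqrt{\frac{\log p}n}.$$
To estimate $\Omega e_j$, start from $v_0=e_j$. Given $v_k$, with support $I_k$, define
$$y_{il}=\operatorname{sgn}(S_{il})(|S_{il}|-\tau_k)_+\,I(l\in I_k),\qquad T^{(k)}_{il}=y_{il}\,I\Big(\sum_{l'}y_{il'}^2>\lambda^2\Big).\tag{2.1}$$
Let $v_{k+1}$ be the projection of $v_k-\rho^{-1}T^{(k)}v_k$ onto the centered Euclidean ball of radius $\gamma^{k+1}$. The estimator is
$$\hat v^{(j)}=\rho^{-1}\sum_{k=0}^{k_*}v_k.\tag{2.2}$$
Given $S$, it takes $O(p^2\log n)$ operations.

To estimate an entry, compute $\hat v^{(i)}$ and $\hat v^{(j)}$ from one half of the data, and let $S'$ be the sample covariance matrix of the other half. Form
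$$\hat v^{(i)}_j+\hat v^{(j)}_i-(\hat v^{(i)})^TS'\hat v^{(j)}.\tag{2.3}$$
Exchange the two halves, and let $\hat\omega_{ij}$ be the average of the two values. Finally put $\hat r_{12}=-\hat\omega_{12}/\sqrt{\hat\omega_{11}\hat\omega_{22}}$, after truncating the diagonal estimates to $[1/(2\rho),2\rho]$.

Several ingredients are familiar. Soft thresholding followed by a group threshold occurs in the sparse-group lasso (Simon et al., 2013). Polynomial approximation was used to localize an inverse by Demko, Moss and Smith (1984). Formula (2.3) is a cross-fitted one-step correction, as in Chernozhukov et al. (2018).

The upper bounds in Theorems 1 and 2 follow from one oracle inequality. Let $\operatorname{tail}_s(\Sigma)$ be the minimum of $\|\Sigma-\Sigma'\|_1$ over symmetric $\Sigma'$ with at most $s$ nonzero off-diagonal entries per column. Put
$$\psi(\Sigma)=1\wedge\min_{s\in\{1,2,\dots\}}\Big\{\frac{s\log p+s^2\log n}n+\operatorname{tail}_s(\Sigma)^2\Big\}.$$

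**Theorem 3.** *For every $\Sigma\in\mathcal S_\rho$ and all $i,j$,*
$$E\|\hat v^{(j)}-\Omega e_j\|^4\le C\psi(\Sigma)^2.\tag{2.4}$$
*With $S$ the full sample covariance matrix,*
$$E\big[\hat\omega_{ij}-\omega_{ij}+\{\Omega(S-\Sigma)\Omega\}_{ij}\big]^2\le C\psi(\Sigma)^2.\tag{2.5}$$
*Along any sequence in $\mathcal S_\rho$ with $\sqrt n\,\psi(\Sigma)\to0$, the quantity $\sqrt n(\hat r_{12}-r_{12})/(1-r_{12}^2)$ converges in distribution to $N(0,1)$.*

Under the last condition, the classical confidence interval for a partial correlation is therefore valid with no sparsity assumption on $\Omega$.

Inverting the usual thresholding estimator does not give (2.4), even after regularizing its eigenvalues.

**Proposition 1.** *Let $8\le s\le p$, and let $\hat\Sigma=(S_{il}I(|S_{il}|>\lambda))$ with $A$ sufficiently large. For any function $f$ applied to its eigenvalues,*
$$\sup_{\mathcal G_0(s)}E\|f(\hat\Sigma)e_1-\Omega e_1\|^2\gtrsim\min\Big\{1,\frac{s^2\log p}n\Big\}.$$

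For example, take $s\asymp n^{0.3}$ and $\log p\asymp n^{1/2}$. The plug-in estimator is then not uniformly consistent, while (2.2) has squared error $O(n^{-0.2})$.

## 3. Can the Side Conditions Be Dropped?

Theorem 1(ii) asks for $p\ge\bar s^{\,4+\delta}$ and, when $q>0$, for a growing radius. Formula (1.2) can fail without either condition.

**Theorem 4.** (i) *For every $s\ge1$,*
$$R_{\rm ent}(\mathcal G_0(s))\lesssim\frac{\sqrt p}n+\Big(\frac{s^2\log p}n\Big)^{3/2}.\tag{3.1}$$
*If $p\le s^4$ and $s^6\le np$, then $R_{\rm ent}(\mathcal G_0(s))=n^{-1+o(1)}\sqrt p$.*

(ii) *Let $1/2<q<1$ and $p=n^3$, and let $c>0$ be fixed. If $c$ is sufficiently small, then $R_{\rm ent}(\mathcal G_q(c))=O(n^{-1/2})$. If $c\ge8$, then, with $C_0=C_0(\rho)$ and implied constants that may depend on $c$,*
$$n^{-(1-q)-C_0/\log c}\lesssim R_{\rm ent}(\mathcal G_q(c))\lesssim\Big(\frac{\log n}n\Big)^{1-q}.\tag{3.2}$$

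Part (i) shows that the exponent 4 cannot be lowered. Part (ii) shows that the numerical value of a fixed radius affects the *exponent* of the minimax rate. Root-$n$ estimation is possible for small $c$, and it fails by a power of $n$ for large $c$. In the rates for the whole matrix, a fixed radius enters only as a constant factor.

We have not determined the exact exponent for an arbitrary fixed radius. For $\mathcal G_0(s)$, we have also not determined it in the region where $p<s^4$ and $np<s^6$ both hold.

## Appendix

We begin with the upper bounds.

**Proof of Theorem 3.** Fix $j$, and put $Z=S-\Sigma$. Define deterministic sets by $V_0=\{j\}$ and
$$V_{k+1}=V_k\cup\{i:\ |\sigma_{il}|>\rho/\sqrt n\text{ for some }l\in V_k\}.$$
Since $\|\Sigma e_l\|\le\rho$, each column has fewer than $n$ entries above $\rho/\sqrt n$ in magnitude. Hence $|V_k|\le n^k$.

*Step 1: a good event.* We claim that with probability $1-O(n^{-2})$, for all $k<k_*$,
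$$\max_{i,l\in V_{k+1}}|Z_{il}|\le\tau_k,\qquad\max_{i\le p}\ \sum_{l\in V_k}(|Z_{il}|-\tau_k/2)_+^2\le\lambda^2.\tag{A.1}$$

Bernstein's inequality gives $|Z_{il}|\le C(\sqrt{x/n}+x/n)$ with probability at least $1-2e^{-x}$. Take $x=(2k+5)\log n$, which is $O(n)$. A union bound over the at most $n^{2k+2}$ pairs, and over $k$, proves the first part.

For the second part, regress all variables on the $i$th. This gives
$$Z_{i\cdot}=(S_{ii}/\sigma_{ii}-1)\Sigma_{i\cdot}+g_i.$$
Given the observations of variable $i$, the vector $g_i$ is centered Gaussian with covariance at most $(2\rho S_{ii}/n)I$. With probability $1-O(p^{-3})$, we have $|S_{ii}/\sigma_{ii}-1|\le C\sqrt{\log p/n}$ for every $i$. When this holds for a given $i$, the first term has norm at most $C\sqrt{\log p/n}$, and the conditional covariance of $g_i$ is at most $(C_1/n)I$.

The function $F(z)=\{\sum_{l\in V_k}(|z_l|-\tau_k/2)_+^2\}^{1/2}$ is 1-Lipschitz. If $A^2\ge8C_1$, then conditionally
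$$EF(g_i)^2\le n^k\,\frac{2C_1}n\exp\Big(-\frac{n\tau_k^2}{8C_1}\Big)\le\frac{2C_1}n.$$
By Gaussian concentration, $F(g_i)\le C\sqrt{\log p/n}$ with conditional probability at least $1-p^{-4}$. A union bound over $i$ and $k$ completes the proof of (A.1).

*Step 2: the error of (2.1).* Work on the event (A.1). Suppose that $I_k\subset V_k$, as is true for $k=0$.

If $i\notin V_{k+1}$ and $l\in I_k$, then $|\sigma_{il}|\le\rho/\sqrt n\le\tau_k/2$. Thus $|y_{il}|\le(|Z_{il}|-\tau_k/2)_+$, and row $i$ of $T^{(k)}$ is zero. It follows that $I_{k+1}\subset V_{k+1}$, so the inclusion holds for all $k$ by induction.

If $i\in V_{k+1}$ and $l\in I_k$, then $|Z_{il}|\le\tau_k$. Hence $y_{il}$ lies between $0$ and $\sigma_{il}$, and $|y_{il}-\sigma_{il}|\le2\tau_k$. If such a row is deleted, we can use $(|\sigma_{il}|-2\tau_k)_+\le|y_{il}|$ together with $\sum_ly_{il}^2\le\lambda^2$.

Let $U^{(k)}$ be $T^{(k)}-\Sigma$ with the columns outside $I_k$ set to zero. In all cases we have shown that
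$$|U^{(k)}_{il}|\le|\sigma_{il}|,\qquad\sum_l(|U^{(k)}_{il}|-2\tau_k)_+^2\le\lambda^2.\tag{A.2}$$

Fix $s$. Let $\Gamma$ consist of the diagonal and the support of a matrix attaining $\operatorname{tail}_s(\Sigma)$. It has at most $2s$ positions in each row and column. The part of $U^{(k)}$ outside $\Gamma$ has absolute row and column sums at most $\operatorname{tail}_s(\Sigma)$, so its spectral norm obeys the same bound.

On $\Gamma$, write $|U^{(k)}_{il}|\le2\tau_k+F_{il}$ with $F_{il}=(|U^{(k)}_{il}|-2\tau_k)_+$. The constant part has norm at most $4s\tau_k$. By Cauchy–Schwarz and (A.2), for every vector $x$,
$$\sum_i\Big(\sum_{l:(i,l)\in\Gamma}F_{il}|x_l|\Big)^2\le\lambda^2\sum_{(i,l)\in\Gamma}x_l^2\le2s\lambda^2\|x\|^2.$$
Therefore
$$\|U^{(k)}\|\le\operatorname{tail}_s(\Sigma)+4s\tau_k+\sqrt{2s}\,\lambda.\tag{A.3}$$

*Step 3: the recursion.* Put $B=I-\Sigma/\rho$. Then $\|B\|\le\gamma$ and $\Omega=\rho^{-1}\sum_{k\ge0}B^k$. The vector $B^{k+1}e_j$ lies in the ball onto which we project, so
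$$\|v_{k+1}-B^{k+1}e_j\|\le\gamma\|v_k-B^ke_j\|+\rho^{-1}\|U^{(k)}v_k\|.$$
Summing over $k$, and using $\gamma^{k_*}\le1/n$, gives
$$\|\hat v^{(j)}-\Omega e_j\|\le\sum_{k<k_*}\|U^{(k)}v_k\|+\rho/n.\tag{A.4}$$
Since $\|v_k\|\le\gamma^k$, (A.3) and (A.4) bound the squared error by a constant times the expression minimized in $\psi(\Sigma)$. Also $\|\hat v^{(j)}\|\le\rho$ always, and $\psi(\Sigma)\ge1/n$. The exceptional event thus contributes $O(\psi(\Sigma)^2)$ to the fourth moment, and (2.4) follows.

*Step 4: the correction.* Write $u=\Omega e_i$ and $v=\Omega e_j$. Let $\hat u,\hat v$ be their estimates, and put $Z'=S'-\Sigma$. The error of (2.3) equals
$$-u^TZ'v-(\hat u-u)^T\Sigma(\hat v-v)-(\hat u-u)^TZ'\hat v-u^TZ'(\hat v-v).$$
By (2.4), the second term has second moment $O(\psi(\Sigma)^2)$. For fixed vectors $x,y$,
$$E(x^TZ'y)^2\le C\|x\|^2\|y\|^2/n.\tag{A.5}$$
The halves are independent, so the last two terms have second moment $O(\psi(\Sigma)/n)=O(\psi(\Sigma)^2)$. Averaging over the two halves gives (2.5).

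For $i,j\in\{1,2\}$, the linear terms in (2.5) are, up to a common sign, the errors of the sample covariance matrix of a bivariate normal vector. That vector has covariance $(\omega_{ij})_{i,j\le2}$ and correlation $-r_{12}$. Its eigenvalues lie in $[1/\rho,\rho]$, so Lyapunov's central limit theorem and the delta method give the normal limit. ∎

**Upper bounds in Theorems 1 and 2.** For $q>0$, keep the diagonal and the entries larger than $(c/s)^{1/q}$ in magnitude. This shows that
$$\operatorname{tail}_s(\Sigma)^2\le(1-q)^{-2}\phi(s),\qquad\text{where }\phi(s)=c^{2/q}s^{2-2/q}.$$
The function $\phi$ is decreasing. The two summands in (1.1) are
$$\phi(s_1)=\frac{s_1\log p}n\qquad\text{and}\qquad\phi(s_2)=\frac{s_2^2\log n}n.$$
Taking $s=\lceil s_1\wedge s_2\rceil$ gives $\psi(\Sigma)\lesssim\psi_q$. For $q=0$, take $s=\lceil c\rceil$.

The same identities give
$$\psi_q\asymp\frac{\bar s\log p+\bar s^{\,2}\log n}n.\tag{A.6}$$
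Indeed, the right side is at most $2\psi_q$. If $\bar s=s_1\wedge s_2$, it is at least the larger summand in (1.1). Otherwise it is at least 1.

On $\mathcal B_\eta(M)$, keeping the entries larger than $M\eta^s$ gives $\operatorname{tail}_s(\Sigma)\lesssim s\eta^s\lesssim\eta^{s/2}$. Take $s=\lceil\log(en/\log p)/\log(1/\eta)\rceil$, and note that $s^2\log n/n\lesssim n^{-1/2}$.

Theorem 3 and (A.5) now give the bounds for $\Omega e_1$ and $\omega_{ij}$. The bounds for $r_{12}$ and for the regression vector $-(\omega_{l1})_{l\ge2}/\omega_{11}$ follow, because the truncated denominators are bounded away from zero. ∎

We turn to the lower bounds. Conditioning on all but a small part of a random perturbation is an idea from Cai and Zhou (2012b). Randomly sparsified rank-one perturbations were used for matrix detection by Cai and Wu (2020). We attach such a perturbation to the leaves of a tree, which transmits its effect to one entry of the inverse. The first lemma controls the resulting likelihood ratios, whatever the rest of the perturbation is.

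**Lemma 1.** *Fix $0<\kappa\le1$. Divide $N=tg$ indices into $t$ groups of size $g\ge t^{1+\kappa}$. Choose one index uniformly and independently from each group, and let $\xi$ be the indicator vector of the chosen set. Let $\xi'$ be an independent copy. There are $\vartheta>0$ and $t_0$, depending only on $\kappa$, such that*
$$E\,t^{\vartheta|\xi^TG\xi'|}\le28\,t^{\kappa/4}\qquad\text{whenever }t\ge t_0\text{ and }\|G\|\le1.$$

**Proof.** We first show that, for a fixed $y$ with $\|y\|^2\le t$ and an integer $k\ge1$,
$$|\xi^Ty|\le\max_{J\subset\operatorname{supp}\xi,\ |J|\le k}|\mathbf 1_J^Ty|+g^{-1}|\mathbf 1^Ty|+2k\tag{A.7}$$
with probability at least $1-7t^{-\kappa k/2}$.

Put $u=t^{-\kappa/4}$ and $L=\{i:|y_i|>u\}$. The number of chosen indices in $L$ is a sum of independent Bernoulli variables with total mean $|L|/g\le t^{-\kappa/2}$. It exceeds $k$ with probability at most $t^{-\kappa k/2}$.

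Let $Y_0=\sum_{i\notin L}\xi_iy_i$. Since $\sum_{i\in L}|y_i|\le t/u\le g$, we have $|EY_0|\le g^{-1}|\mathbf 1^Ty|+1$. Applying $e^x\le1+x+x^2$ for $|x|\le1$ in each group gives
$$Ee^{\pm(Y_0-EY_0)/u}\le\exp\{\|y\|^2/(gu^2)\}\le e.$$
For large $t$ we have $1/u\ge\log t$, and so $P(|Y_0-EY_0|>k)\le6t^{-k}$. This proves (A.7).

Condition on $\xi'$, and apply (A.7) to $y=G\xi'$. The right side involves the linear forms $z^T\xi'$, where $z=G^T\mathbf 1_J$ or $z=G^T\mathbf 1/g$. These vectors depend only on $\xi$. There are at most $(t+1)^k+1\le t^{2k}$ of them, and each has $\|z\|^2\le k\wedge t$.

Now condition on $\xi$. Apply (A.7) to $\xi'$ and each $z$, with $k'=\lceil6/\kappa\rceil k$ in place of $k$. Since $\sqrt N/g\le1$, outside an event of probability $7t^{2k}t^{-3k}$ all these forms satisfy
$$|z^T\xi'|\le\sqrt{k'k}+\sqrt k+2k'\le4k'.$$
With $C_\kappa=8\lceil6/\kappa\rceil+2$, we conclude that
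$$P(|\xi^TG\xi'|>C_\kappa k)\le14\,t^{-\kappa k/2}.$$
Take $\vartheta=\kappa/(4C_\kappa)$. The expectation is then at most $14\sum_{k\ge0}t^{\kappa(k+1)/4-\kappa k/2}$, which is at most $28t^{\kappa/4}$ for large $t$. ∎

**The least favorable matrices.** Fix $0<a\le\min(1-1/\rho,\,1/2)/6$. Take a tree with root $o$ and depth $D\ge0$, in which each vertex at level $l-1$ has $d_l\ge2$ children. It has $N=\prod_ld_l$ leaves and at most $2N$ vertices.

Let $W$ be its adjacency matrix, with weight $d_l^{-1/2}$ on the edges between levels $l-1$ and $l$. This matrix is a partial isometry plus its transpose, so $\|W\|\le2$. Put $K=I-aW$.

Let $H$ be a nonnegative matrix with rows indexed by the leaves and with columns $h_j$. Extend it by zero rows to the whole tree. For $\|H\|\le a$, define
$$\Sigma'(H)=\begin{pmatrix}K&-H\\-H^T&I\end{pmatrix},\qquad w(H)=\{\Sigma'(H)^{-1}\}_{oo}.$$
Obtain $\Sigma(H)$ by adding two variables, numbered 1 and 2. Each has variance 1, covariance $a$ with the root, and covariance zero with the other variables of $\Sigma'(H)$. Their covariance with each other is $a^2w(0)$, which is at most $a$. Both matrices are padded to dimension $p$ with an identity block.

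We have $\|\Sigma(H)-I\|\le6a$. Hence $\Sigma(H)\in\mathcal S_\rho$, and the inverse of each principal submatrix has norm at most 2. For entries we use $\Sigma(H)$. For columns we use $\Sigma'(H)$, with the root as first variable.

The Neumann series for $K^{-1}$ and $\Sigma'(H)^{-1}$ have nonnegative terms. Keeping only the paths that descend from the root shows that $K^{-1}e_o\ge a^D/\sqrt N$ at each leaf, and that
$$\{\Sigma'(H)^{-1}e_o\}_j\ge a^D\|h_j\|_1/\sqrt N\tag{A.8}$$
at the variable belonging to column $j$. That coordinate is zero if $h_j=0$.

Next, $(K-HH^T)^{-1}\succeq K^{-1}+K^{-1}HH^TK^{-1}$, and therefore
$$w(H)-w(0)\ge\|H^TK^{-1}e_o\|^2\ge a^{2D}\sum_j\|h_j\|_1^2/N.$$
Under $\Sigma(H)$, the conditional covariance matrix of variables 1 and 2 given the rest has diagonal entries $1-a^2w(H)$ and off-diagonal entry $-a^2\{w(H)-w(0)\}$. Its correlation is $r_{12}$, and its inverse is the upper $2\times2$ block of $\Omega$. For both choices of $\theta$, we obtain
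$$\theta(\Sigma(0))=0,\qquad|\theta(\Sigma(H))|\ge a^{2D+2}\sum_j\|h_j\|_1^2/N.\tag{A.9}$$

Let $\mathcal U$ be $\mathcal G_q(c)$ or $\mathcal B_\eta(M)$. Call $H$ *admissible* if $\|H\|\le a$ and $\Sigma(H)\in\mathcal U$. In that case $\Sigma'(H)\in\mathcal U$ as well. Setting a column of $H$ to zero preserves admissibility.

Let $\nu$ be a distribution on nonnegative vectors $h\in\mathbb R^N$ satisfying $\|h\|\le a$ and $\|h\|_1=\mu\sqrt N$, for a fixed $\mu>0$. For independent $h,h'\sim\nu$, put
$$\Lambda=\sup_{\|G\|\le2}E\exp(2n|h^TGh'|).$$
Draw $H$ as $m$ independent blocks of $b$ columns each. With probability $1/2$, a block is zero. Otherwise it is *active*: one uniformly chosen column is drawn from $\nu$, and the others are zero.

**Lemma 2.** *Suppose that $2+2N+mb\le p$ and that $H$ is admissible with probability at least $3/4$. Put $\Delta=a^{2D}m\mu^2$.*

(i) *If $b\ge16\Lambda$, then $R_{\rm col}(\mathcal U)\ge\Delta/32$. For the regression vector, the bound is $\Delta/(32\rho^2)$.*

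(ii) *If $b\ge128m\Lambda$, then $R_{\rm ent}(\mathcal U)\ge a^2\Delta/16$.*

**Proof.** Single out one block, and fix admissible values for the others. Let $P_0$ be the law of the sample when this block is zero. Let $L_{j,h}$ be the likelihood ratio with respect to $P_0$ when its $j$th column is $h$.

Under $P_0$, the variables of the block are independent of each other and of the remaining variables. Given the remaining variables, $L_{j,h}$ depends only on variable $j$ and has mean 1. Hence $E_0L_{j,h}L_{j',h'}=1$ for $j\ne j'$.

For $j=j'$, we use the Gaussian identity $\int f_1f_2/f_0=\det(I-D_1D_2)^{-1/2}$, where $f_0,f_1,f_2$ are centered normal densities with covariances $I$, $I+D_1$, $I+D_2$ and $\|D_1\|,\|D_2\|<1$. After whitening, it gives
$$E_0L_{j,h}L_{j,h'}=(1-h^TGh')^{-n}\le\exp(2n|h^TGh'|).$$
Here $G$ is the leaf block of the inverse covariance matrix of the remaining variables. Thus $\|G\|\le2$ and $|h^TGh'|\le1/2$.

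Let $\bar\nu$ be the law of $(j,h)$ in an active block. For any function $0\le f\le1$ supported on admissible choices, it follows that
$$E_0\Big\{\int f(j,h)(L_{j,h}-1)\,d\bar\nu\Big\}^2\le\Lambda/b.\tag{A.10}$$
This remains true if the variables of some other blocks are left out of the sample.

(i) The maximum risk is at least the expectation of the loss times the indicator that $H$ is admissible. Consider the part of the loss that belongs to one block, given the other blocks. Let $f$ be the indicator of admissibility, and put
$$\alpha=\int f\,d\bar\nu,\qquad dQ=\Big(\int fL_{j,h}\,d\bar\nu\Big)dP_0.$$
Let $\mathcal E$ be the event that the estimate has norm at least $a^D\mu/2$ on this block. By (A.10), $Q(\mathcal E)\le\alpha P_0(\mathcal E)+1/4$. By (A.8), the block contributes at least
$$\frac{a^{2D}\mu^2}8\{P_0(\mathcal E)+Q(\mathcal E^c)\}\ge\frac{a^{2D}\mu^2}8\Big(\alpha-\frac14\Big).$$
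If the other blocks are not admissible, the last bound holds trivially with $\alpha=0$.

The mean of $\alpha$ is the probability of admissibility given that this block is active, which is at least $1/2$. Summing over the blocks proves the bound. For the regression vector, divide (A.8) by $w(H)\le\rho$.

(ii) Condition the prior on admissibility, and let $\bar P$ be the resulting mixture law of the sample. Given the first $l-1$ blocks of $H$, the probability of admissibility is largest when block $l$ is zero. That value has prior weight $1/2$. Hence the active part of the conditional law of block $l$ has a density $f\le1$ with respect to $\bar\nu$.

Apply the chain rule for Kullback–Leibler divergence, revealing the data block by block. The variables outside the blocks have the same law for every $H$. By convexity, the $l$th term can only increase if we also condition on the first $l-1$ blocks of $H$. It is then bounded by the corresponding $\chi^2$ divergence, which has the form (A.10). Thus
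$$\mathrm{KL}(\bar P,P_{\Sigma(0)})\le m\Lambda/b\le1/128.$$
By Pinsker's inequality, the total variation distance is at most $1/16$.

With prior probability at least $1/4$, at least $m/2$ blocks are active. In that case $|\theta|\ge a^2\Delta/2$ by (A.9). Consider the event $\{|\hat\theta|<a^2\Delta/4\}$. If its probability under $\Sigma(0)$ is at most $15/16$, the claimed risk bound holds at $\Sigma(0)$. Otherwise its probability under $\bar P$ is at least $7/8$. The error is then at least $a^2\Delta/4$ with joint probability at least $1/8$, and the bound again follows. ∎

**Lemma 3.** *Let $c\ge8$ and $1\le s\le\bar s$. For a constant $C_0=C_0(\rho)$, put*
$$\ell(s)=s^{-C_0/\log c}\ \frac{s\log p+s^2\log s}n.$$
*If $p\ge s^{2+\delta}$, then $R_{\rm col}(\mathcal G_q(c))\gtrsim\ell(s)$, and the same holds for the regression vector. If $p\ge s^{4+\delta}$, then $R_{\rm ent}(\mathcal G_q(c))\gtrsim\ell(s)$.*

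**Proof.** Let $d$ be the largest power of two not exceeding $c/4$. Then $d\ge c^{1/4}$. For any power of two $N\le s^3$, there is a tree as above with all $d_l\le d$ and
$$D=\lceil\log N/\log d\rceil\le1+12\log s/\log c.$$
Thus $a^{2D}\ge a^2s^{-C_0/\log c}$, with $C_0=24\log(1/a)$.

Each column of $\Sigma(0)$ has at most $d+2\le c/2$ nonzero off-diagonal entries, all at most 1 in magnitude. So $H$ is admissible provided that $\|H\|\le a$ and the $q$th powers of its entries sum to at most $c/2$ in every row and column.

Let $t$ be the largest power of two not exceeding $\max(1,s/4)$, so that $t\ge s/8$. Let $0<\zeta\le a^2$ be a small constant.

*The term $s\log p/n$.* Take $N=m=t$. Let $\nu$ be the point mass at $\epsilon\mathbf 1$, where $\epsilon^2=\zeta\log p/(nt)$.

We have $\|H\|^2\le\zeta t\log p/n\le a^2$. Also $t\epsilon^q\le c/2$. This is clear for $t=1$, and otherwise it follows from $t\le s_1/4$. Every $H$ is therefore admissible.

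Here $\mu^2=\zeta\log p/n$ and $\Lambda\le p^{4\zeta}\le p^{1/4}$. With the smallest allowed $b$, the two parts of Lemma 2 need $O(tp^{1/4})$ and $O(t^2p^{1/4})$ variables. Under the respective hypotheses, both numbers are $o(p)$. Lemma 2 applies with
$$\Delta=a^{2D}\zeta\,t\log p/n.$$

*The term $s^2\log s/n$.* We may suppose that $s$ exceeds a large constant, since otherwise the first term dominates. Put $\kappa=\delta/3$, and let $g$ be a power of two in $[t^{1+\kappa},2t^{1+\kappa})$. Take $N=m=tg\le s^3$. Let $\nu$ be the law of $\epsilon\xi$, with $\xi$ as in Lemma 1 and $\epsilon^2=\zeta\log t/n$.

Each column of $H$ has at most $t$ nonzero entries. The number in a given row is binomial with mean $t/2$. By Chernoff's bound, all rows have at most $t$ nonzero entries with probability at least $1-Ne^{-t/6}\ge3/4$. On this event $\|H\|\le t\epsilon\le a$, because $t\le\sqrt{n/\log n}$. Also $t\epsilon^q\le c/4$, because $t\le s_2/4$. So $H$ is admissible on this event.

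If $\zeta\le\vartheta/4$, Lemma 1 gives $\Lambda\le28t^{\kappa/4}$. The two parts of Lemma 2 then need $O(t^{2+5\kappa/4})$ and $O(t^{4+9\kappa/4})$ variables. For large $s$, these are at most $s^{2+\delta}$ and $s^{4+\delta}$, respectively. Since $\mu^2=\epsilon^2t^2/N$, Lemma 2 applies with
$$\Delta=a^{2D}\zeta\,t^2\log t/n.$$
Taking the larger of the two bounds proves the lemma. ∎

**Lower bounds in Theorem 1.** The matrices $I$ and $I+an^{-1/2}(e_1e_2^T+e_2e_1^T)$ give sample distributions at bounded Kullback–Leibler divergence. Le Cam's two-point bound yields $R_{\rm ent}\gtrsim n^{-1/2}$.

For $s\le\bar s$, the factor $s^{-C_0/\log c}$ is bounded below. This follows from $\bar s\le\sqrt n$ when $c\ge n^\delta$, and from $\bar s\le c$ when $q=0$.

Suppose that $c\ge n^\delta$. If $\bar s=n/\log p$, then $\ell(\bar s)\gtrsim1$. Otherwise $\bar s\ge\min(c,\sqrt{n/\log n})$, so $\log\bar s\asymp\log n$. In both cases (A.6) gives $\ell(\bar s)\gtrsim\psi_q$. Lemma 3 then proves (i) and (ii).

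Suppose instead that $q=0$ and $c\ge8$. If $\bar s\ge n^{1/5}$, we again have $\log\bar s\asymp\log n$. Otherwise $\bar s^{\,2}\log n/n\lesssim n^{-1/2}$. So (ii) holds in this case too.

For (iii), take $s=\min(\bar s,n^{1/4+\delta/8})$. Then $s^{4+\delta}\le n^{1+\delta}\le p$. The preceding arguments give
$$R_{\rm ent}\gtrsim\min\{\psi_q,\ n^{-1/2+\delta/4}\}.$$
This proves necessity, and the upper bound gives sufficiency. ∎

**Lower bound in Theorem 2.** Reduce $a$ so that $a\le M\eta^2$. The two-point bound above gives the term $n^{-1/2}$.

For the other term, take $D=0$ and $N=1$. Let $\nu$ be the point mass at $\epsilon=\sqrt{\zeta\log p/n}$, and put
$$m=1+\Big\lfloor\frac{\log(n/\log p)}{2\log(1/\eta)}\Big\rfloor.$$
For small $\zeta$, we have $\epsilon\le M\eta^{m+2}$ and $m\epsilon^2\le a^2$. Every $H$ is then admissible. Moreover $\Lambda\le p^{1/4}$ and $m=O(\log n)$, so Lemma 2(ii) applies. It gives the result, since
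$$\Delta=m\epsilon^2\asymp\frac{\log p}n\log\Big(\frac{en}{\log p}\Big).$$
∎

**Proof of Proposition 1.** Use $\Sigma'(H)$ with $D=1$ and $N=\lfloor s/4\rfloor$. Let $H$ be the $N\times N$ matrix with all entries equal to $\epsilon=\min(a/N,\sqrt{\log p/n})$. This covariance matrix belongs to $\mathcal G_0(s)$.

With probability at least $1/2$, all entries of $S-\Sigma$ are at most $\lambda/2$ in magnitude. Thresholding then removes every covariance between the tree and the remaining variables. So $f(\hat\Sigma)e_1$ vanishes outside the tree. By (A.8), its squared error is at least $a^2N^2\epsilon^2$. ∎

**Proof of Theorem 4.** (i) We add a second-order correction, in the spirit of Robins et al. (2008). Split the sample into three equal parts. Threshold the sample covariance matrix of the first part at $\lambda$, with $A$ large. With probability $1-O(n^{-3})$, all sampling errors are at most $\lambda/2$. The spectral norm error is then $O(s\sqrt{\log p/n})$.

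Truncating the eigenvalues to $[1/\rho,\rho]$ at most doubles this error. Let $\tilde\Omega$ be the inverse of the truncated matrix, and put $Q=I-\Sigma\tilde\Omega$. Then $\|Q\|$ is bounded, $E\|Q\|^6\lesssim(s^2\log p/n)^3$, and
$$\Omega=\tilde\Omega(I+Q+Q^2)+\Omega Q^3.$$

Let $S_1,S_2$ be the sample covariance matrices of the other two parts. Put $Z_i=S_i-\Sigma$ and $Q_i=I-S_i\tilde\Omega$. Given the first part, the estimator $\tilde\Omega(I+Q_1+Q_1Q_2)$ has bias $-\Omega Q^3$.

In any one entry, the terms linear in $Z_1$ or $Z_2$ have second moment $O(1/n)$ by (A.5). The remaining term is $x^TZ_1\tilde\Omega Z_2y$, with $x$ and $y$ of bounded norm. Two applications of (A.5) bound its second moment by
$$Cn^{-1}E\|Z_2y\|^2\le Cp/n^2.$$
Since $p\ge n$, this proves (3.1) for entries of $\Omega$, and hence for $r_{12}$.

If $p\le s^4$ and $s^6\le np$, then $p\le n^2$, and the right side of (3.1) is at most $n^{-1+o(1)}\sqrt p$. For each fixed $\delta$ and large $n$, we have $p^{1/(4+\delta)}\le\bar s$. Lemma 3, applied at this value, gives $R_{\rm ent}\gtrsim p^{2/(4+\delta)}/n$. As $\delta$ is arbitrary, the exponents match.

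(ii) For fixed $c\ge8$ and large $n$, we have $\bar s=s_2$ and $p\ge\bar s^{\,5}$. Lemma 3 and the upper bound in Theorem 1 give (3.2).

Now suppose that $c^{1/q}\sum_{k\ge1}k^{-1/q}\le1/(2\rho)$, and work on the event (A.1). For $l\in I_k$, the entry $T^{(k)}_{il}$ lies between $0$ and $\sigma_{il}$. By (A.2),
$$|U^{(k)}_{il}|\le\min(|\sigma_{il}|,u),\qquad\text{where }u=2\tau_{k_*}+\lambda=O(n^{-1/2}\log n).$$
The absolute sum of column $l$ of $I-T^{(k)}/\rho$ is therefore at most
$$1-\frac{1/\rho-u}\rho+\frac1{2\rho^2}\le1.$$
Hence $\|v_k\|_1\le1$ for all $k$. It follows that $\|U^{(k)}v_k\|$ is at most the largest column norm of $U^{(k)}$. By the weak $\ell_q$ condition, that norm is $O(u^{1-q/2})$.

By (A.4), the squared error of $\hat v^{(j)}$ is $O(n^{q/2-1}\log^4n)=o(n^{-1/2})$. Step 4 in the proof of Theorem 3, with this bound in place of $\psi(\Sigma)$, gives $R_{\rm ent}=O(n^{-1/2})$. ∎

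## References

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36**, 2577-2604.

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.* **50**, 615-639.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* **45**, 615-646.

Cai, T. T. and Wu, Y. (2020). Statistical and computational limits for sparse matrix detection. *Ann. Statist.* **48**, 1593-1614.

Cai, T. T. and Zhou, H. H. (2012a). Minimax estimation of large covariance matrices under $\ell_1$-norm (with discussion). *Statist. Sinica* **22**, 1319-1378.

Cai, T. T. and Zhou, H. H. (2012b). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40**, 2389-2420.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* **21**, C1-C68.

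Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43**, 491-499.

Fan, J., Rigollet, P. and Wang, W. (2015). Estimation of functionals of sparse covariance matrices. *Ann. Statist.* **43**, 2706-2737.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* **43**, 991-1026.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335-421.

Simon, N., Friedman, J., Hastie, T. and Tibshirani, R. (2013). A sparse-group lasso. *J. Comput. Graph. Statist.* **22**, 231-245.

Sun, T. and Zhang, C.-H. (2012). Comment on Cai and Zhou (2012a). *Statist. Sinica* **22**.

Xue, L. and Zou, H. (2012). Comment on Cai and Zhou (2012a). *Statist. Sinica* **22**.

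Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Roy. Statist. Soc. Ser. B* **76**, 217-242.
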